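# SHARP REVERSAL RATES FOR MISMATCHED PREFERENCE LOSSES ON REGULAR DESIGNS WITH EXACT LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference loss that does not match the way labels are generated can rank a worse response above a better one, even when every win probability is exact. Labelling all pairs prevents this, and so does comparing every response with one anchor. We determine how close a design can come to that guarantee when each of $K$ responses is compared with only $d$ others. We assume free scores, exact labels, an analytic labelling function and an analytic link of positive, bounded curvature. Utilities are independent, with a density bounded above and below on an interval, and $K$ is large relative to $d$. With equal pair weights, every design reverses an expected fraction $\Omega(d^{-1/2})$ of all pairs, and a random design attains this order. A weight that favours near-ties, chosen without knowing the labelling function, lowers the fraction to $O(d^{-k})$. Here $k\ge3$ is the degree of the first nonlinear term of the target margin as a function of the utility gap. No design improves on $d^{-k}$ under any positive weight that is non-increasing in the label's distance from $\frac12$. For DPO under Thurstone labels and IPO under Bradley–Terry labels, $k=3$.

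## 1 INTRODUCTION

DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and their relatives fit scores to labelled pairs of responses. Anonymous (2026) describes each such objective by a score, a link and a pair weight. The link has a *target map*, which sends a win probability to the margin that the loss would choose for that pair alone.

Proposition 4 of that paper ties the target map to the choice of pairs. A chain of comparisons preserves every ranking only if the target map is proportional to the inverse of the labelling function. A star and the complete design need no such match. Both of these remedies compare some response with every other response. We ask what remains possible when no response is used that often. The answers hold under the assumptions of Section 2, with $d$ large and $K$ large relative to $d$.

**Question 1.** *Can a well-chosen sparse design remove the reversals?*

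No. If each response has $d$ opponents and the pairs have equal weight, a mismatched link reverses an expected fraction at least $c/\sqrt d$ of all pairs. This holds for every design, and a random design is optimal up to a constant (Section 3).

**Question 2.** *Can the pair weight help when the labelling function is unknown?*

Yes. Give a pair with label $p$ the weight $\exp(-\sqrt{d\,|2p-1|})$. On a random design, with the same labels and the same link, the fraction falls to $O(d^{-3})$ (Section 4).

**Question 3.** *How far can such weights go?*

To $d^{-k}$, where $k$ is the order at which the link and the labelling function first disagree at a tie. No design and no weight that falls away from ties does better (Section 4). All ten mismatched combinations of link and labelling function in the sweep of Anonymous (2026) have $k=3$ (Section 5).

## 2 What a sparse fit is made of

**Utilities, labels, design.** Responses $1,\dots,K$ have independent utilities $u_i$ with a density $\rho$ on $[0,1]$, where $1/\Lambda\le\rho\le\Lambda$. Any other bounded interval reduces to this one by rescaling. Write $x_{ij}=u_i-u_j$. A labelled pair carries its exact win probability $p_{ij}=F(x_{ij})$. The *labelling function* $F:[-1,1]\to(0,1)$ is real-analytic, with $F'>0$ and $F(-x)=1-F(x)$.

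A *design of degree $d$* is a connected $d$-regular simple graph on the responses, chosen independently of the utilities. Its edges are the labelled pairs. A *random design* is uniform among these graphs.

**Link, weight, fit.** A link $\ell$ gives a pair with margin $\Delta$ and utility gap $x$ the loss
$$R(\Delta,x)=F(x)\,\ell(\Delta)+F(-x)\,\ell(-\Delta).$$
We assume that $\ell$ is real-analytic, that $\ell''$ is positive and bounded, and that $\ell'(\Delta)+\ell'(-\Delta)<0$. We also assume that $R(\cdot,x)$ has a finite minimiser for each $x\in[-1,1]$. This minimiser is $g(x)=\mathcal T(F(x))$, where $\mathcal T$ is the target map. The logistic, squared, label-smoothed and shifted logistic links qualify. So does the rDPO link when $F$ takes values in $(\epsilon,1-\epsilon)$.

A *weight* is a positive function with $\omega(p)=\omega(1-p)$. It is *monotone* if it is non-increasing in $|p-\frac12|$. A monotone weight may be unbounded near $\frac12$. The *fit* is the vector $s\in\mathbb R^K$, unique up to a shift, that minimises
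$$\sum_{\text{edges }ij}\omega(p_{ij})\,R(s_i-s_j,\;x_{ij}).$$
A pair is *reversed* if $(u_i-u_j)(s_i-s_j)\le0$, so a tie in score counts as an error. The *reversal rate* $\mathrm{Rev}$ is the fraction of all $\binom K2$ pairs that are reversed.

**Contact order.** If $g$ is linear, the fit is a multiple of $u$ and nothing is reversed. Otherwise the link is *mismatched*. The function $g$ is odd and analytic with $g'>0$, so in that case
$$g(x)=ax+bx^k+O(x^{k+2}),\qquad a>0,\quad b\ne0,$$
for some odd $k\ge3$. We call $k$ the *contact order*.

## 3 What equal weights cannot avoid

**Result 1.** *With a mismatched link and equal weights, the best design of degree $d$ has expected reversal rate of order $d^{-1/2}$.* The formal version is Theorem 1. Its lower bound also covers every fixed Lipschitz weight.

Why should exact labels behave like noisy ones? Take three utilities with gaps $x$, $y$ and $x+y$. Fitted margins add, whereas the targets $g(x)$, $g(y)$ and $g(x+y)$ do not. Any score that is a function of utility therefore leaves a residual on many pairs. A response averages $d$ such residuals over randomly placed opponents, and this average fluctuates by about $d^{-1/2}$.

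Turning this into a lower bound takes two further steps. The design may have bottlenecks, so the fit need not be close to any population limit. Errors in score might also be hidden in gaps between scores, where they would change no ranking. The proof shows that an accurate ranking forces almost all scores into a bounded range, and that gaps can then hide only a small share of the error.

## 4 What near-ties do and do not repair

**Result 2.** *On a random design of degree $d$, the weight*
$$\omega_d(p)=\exp\big(-\sqrt{d\,|2p-1|}\,\big)$$
*gives expected reversal rate $O(d^{-k})$.* The formal version is Theorem 2. The weight depends on none of $F$, $\rho$, $\ell$ and $k$.

The intuition is local. A response's nearest opponents are about $1/d$ away in utility. At that distance, $g$ differs from a linear function by about $d^{-k}$. The nearest comparisons should therefore decide its score. Some responses have no opponent that close, and they must rely on longer comparisons. Such responses become exponentially rare as the distance grows. The weight decays more slowly than that, so they cost only a constant factor.

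**Result 3.** *With a mismatched link, every design of degree $d$ and every monotone weight give expected reversal rate $\Omega(d^{-k})$.* The formal version is Theorem 3. The weight may be tuned to $F$, to $K$ and to the design.

A narrow weight averages over few opponents, and a wide one admits large residuals. The proof locates the scale at which a given weight lets in the most error. Very large weights on gaps well below $1/d$ do not help, because those comparisons form only small clusters.

## 5 Four links, three labelling functions

Which exponent applies to the links in use? One number for each link and each labelling function decides whether it is 3. Put
$$J_\ell=\frac{\mathcal T'''(\frac12)}{\mathcal T'(\frac12)},\qquad J_F=-\frac{F'''(0)}{F'(0)^3}.$$
The chain rule gives $g'''(0)=\mathcal T'(\frac12)F'(0)^3(J_\ell-J_F)$. Hence $k=3$ exactly when $J_\ell\ne J_F$. Rescaling the utilities leaves $J_F$ unchanged.

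Table 1: Contact orders, with $\epsilon=0.1$ for cDPO and rDPO.

| Link | Target map | $J_\ell$ | Bradley–Terry ($J_F=8$) | Thurstone ($J_F=2\pi$) | Bradley–Terry, flip rate 0.1 ($J_F=12.5$) |
|---|---|---|---|---|---|
| DPO | $\operatorname{logit}p$ | 8 | matched | 3 | 3 |
| IPO | $m(2p-1)$ | 0 | 3 | 3 | 3 |
| cDPO | $\operatorname{logit}(\epsilon+(1-2\epsilon)p)$ | 5.12 | 3 | 3 | 3 |
| rDPO | $\operatorname{logit}\frac{p-\epsilon}{1-2\epsilon}$ | 12.5 | 3 | 3 | matched |

Since $8\ne2\pi$, every link of Section 2 has $k=3$ under Bradley–Terry labels or under Thurstone labels. With monotone weights, 3 is therefore the best exponent that one link can guarantee for both.

Higher orders occur. Under Thurstone labels, cDPO with $1-2\epsilon=\sqrt\pi/2$ has
$$g(x)=2\operatorname{artanh}\big(\tfrac{\sqrt\pi}2\operatorname{erf}y\big)=2y-\tfrac1{15}y^5+O(y^7),\qquad y=x/\sqrt2.$$
Its best rate under monotone weights is $d^{-5}$.

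## 6 What this means in practice

- *Report the weight with the link.* In this model, a reversal rate of $\gamma$ needs order $\gamma^{-2}$ opponents per response with equal weights. Order $\gamma^{-1/3}$ suffices with $\omega_d$.
- *Keep accurate near-ties.* They are the labels least affected by a wrong link.
- *Match derivatives at a tie.* Under $\omega_d$, matching one more derivative raises the exponent. Under equal weights, only an exact match changes it.

**Limitations.** The labels are exact. A finite number of votes adds noise to both labels and weights, which we do not analyse. Scores are free parameters. Utilities are bounded, whereas the sweep of Anonymous (2026) draws them from a Gaussian. The constants and the thresholds on $d$ and $K$ are not estimated, so the theorems do not predict a gain for six responses. The lower bounds concern the fit of Section 2 with a fixed link. They do not cover procedures that estimate $F$.

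## 7 Related work

**Designs under mismatch.** The closest work is Proposition 4 and Experiment 2 of Anonymous (2026), from which we take the model and the function $g$. That paper gives exact guarantees for stars and complete designs, a criterion for chains, and simulated rates for small sparse designs. Chen et al. (2026) show that IPO preserves strongly transitive rankings when the two responses of a pair are sampled independently. Tang et al. (2025) show that Elo can misorder a transitive game under other matchmaking rules. We add rates in $d$, lower bounds over all regular designs, and the effect of the weight.

**Ranking on sparse graphs.** Hendrickx et al. (2019), Han et al. (2026) and Yang & Ma (2026) bound the sampling error of a correctly specified Bradley–Terry model on general graphs. That error vanishes for exact labels. Pananjady et al. (2017) assign items to a graph at random and obtain Kendall error of order $d^{-1/2}$ in the noisy sorting model, with one vote per edge. Their matching Kendall lower bound is attained on particular graphs. Theorem 1 has the same exponent with no voting noise and on every regular design. That misspecification acts as noise under a random design is familiar in regression (Buja et al., 2019).

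**Local comparisons.** Building a scale from barely distinguishable pairs goes back to Fechner and is analysed by Luce & Edwards (1958). Trusting only short distances is also the idea behind Isomap (Tenenbaum et al., 2000). We use this idea, and contribute the weight, its rate and the matching lower bound. A different response to mismatch is to estimate the labelling function, as Winsberg & Ramsay (1981) do.

## 8 Conclusion

On large regular designs with exact labels, a mismatched link has optimal reversal rate $d^{-1/2}$ under equal weights and $d^{-k}$ under monotone weights. Three questions remain. The first is whether a non-monotone weight that varies with $d$ can beat $d^{-k}$. The second is how the rate changes as the degrees become unequal and the design approaches a star. The third is which weight is best when each label comes from finitely many votes.

## References

Anonymous. Graded equivalence certificates for preference optimisation. Under review at ICLR 2027, 2026.

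M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. In *AISTATS*, 2024.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.

A. Buja et al. Models as approximations I: Consequences illustrated with linear regression. *Statistical Science*, 34:523–544, 2019.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.

R. Han, Y. Luo, and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.

J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. In *ICML*, 2019.

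R. D. Luce and W. Edwards. The derivation of subjective scales from just noticeable differences. *Psychological Review*, 65(4), 1958.

A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

S. Tang, Y. Wang, and C. Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.

J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290:2319–2323, 2000.

S. Winsberg and J. O. Ramsay. Analysis of pairwise preference data using integrated B-splines. *Psychometrika*, 46(2), 1981.

Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

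**Guide to the appendix.** The three theorems are in A. Their common tools are in B.1 and their proofs are in B.2–B.4.

## A Formal statements

Fix $\rho$, $F$ and a mismatched link $\ell$ as in Section 2, with contact order $k$. Each statement asserts that there are positive constants $c,C,d_0$, depending only on these data, for which it holds whenever $d\ge d_0$, $K\ge K_0(d)$ and $Kd$ is even. In Theorem 1(a) the constants and thresholds may also depend on $\omega$.

**Theorem 1 (Fixed weights).** *(a) Let $\omega$ be positive and Lipschitz on $[0,1]$. Every design of degree $d$ has $\mathbb E\,\mathrm{Rev}\ge c\,d^{-1/2}$. (b) With $\omega=1$, a random design has $\mathbb E\,\mathrm{Rev}\le C\,d^{-1/2}$.*

**Theorem 2 (Near-tie weights).** *With $\omega=\omega_d$, a random design has $\mathbb E\,\mathrm{Rev}\le C\,d^{-k}$.*

**Theorem 3 (Optimality).** *Every design of degree $d$ and every monotone weight have $\mathbb E\,\mathrm{Rev}\ge c\,d^{-k}$. None of $c$, $d_0$ and $K_0$ depends on the design or the weight.*

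## B PROOFS

### B.1 Conventions and three lemmas

Constants $c,C>0$ may change from line to line. We fix a large $d$ and let $K\to\infty$. We write $\operatorname{avg}$ for $K^{-1}\sum_i$ and $j\sim i$ for adjacency. The variables $U,V$ are independent with density $\rho$.

**Flows.** Put $\psi=\partial_\Delta R$, $w(x)=\omega(F(x))$ and $\Delta_{ij}=s_i-s_j$. The *flow* $f_{ij}=w(x_{ij})\psi(\Delta_{ij},x_{ij})$ satisfies $f_{ij}=-f_{ji}$. Stationarity of the fit says
$$\sum_{j\sim i}f_{ij}=0\quad\text{for every }i.\tag{1}$$
We have $0<\partial_\Delta\psi\le C$ everywhere. For bounded $\Delta$, both $\partial_\Delta\psi$ and $-\partial_x\psi$ lie between positive constants. With the residual $r=\Delta-g(x)$, it follows that
$$\operatorname{sign}\psi=\operatorname{sign}r,\qquad c\min(1,|r|)\le|\psi|\le C|r|,\qquad |g(x)|\le C|x|.\tag{2}$$
Integrating gives
$$c\min(r^2,|r|)\le R(\Delta,x)-R(g(x),x)\le Cr^2.\tag{3}$$

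**Averages.** Suppose each $X_i$ is a bounded function of the utilities within graph distance two of $i$. For fixed $d$, the variance of $\operatorname{avg}X_i$ is $O(1/K)$, uniformly over designs. We apply this to finitely many averages, whose number and normalised bounds do not depend on $K$, the design or the monotone weight. We work on the event, of probability $1-o(1)$, that these averages and the empirical distribution function of the utilities are within $o(1)$ of their means. In particular, a function $Q$ chosen after seeing the utilities may be treated as fixed if it comes from a finite family that does not depend on $K$.

**Random designs.** We use two published facts for fixed $d\ge3$. A uniform pairing of $Kd$ half-edges is simple with probability bounded away from zero, and is then a uniform regular graph (Bollobás, 1980). With probability $1-o(1)$, a uniform regular graph has second adjacency eigenvalue at most $2\sqrt{d-1}+1$ (Friedman, 2008). For large $d$ this is below $d/2$, so the graph is connected. Events of probability $1-o(1)$ therefore pass from the pairing to the random design.

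**Ranks.** Rank the responses by increasing score, breaking ties arbitrarily. Let $\hat u_i$ be the $(\mathrm{rank}_i/K)$-quantile of $\rho$.

**Lemma 1.** *We have $\operatorname{avg}|\hat u_i-u_i|\le C\,\mathrm{Rev}+o(1)$. For each $n$, the top $n$ responses by score and the top $n$ by utility differ in at most $2K\sqrt{\mathrm{Rev}}$ responses.*

*Proof.* The score rank and the utility rank of $i$ differ by at most the number of reversed pairs containing $i$. The quantile function is Lipschitz, which gives the first claim. If $S$ and $S^*$ are the two top sets, then $S\setminus S^*$ and $S^*\setminus S$ have equal size and every pair between them is reversed. □

**Lemma 2.** *There are $c>0$ and $\lambda_0\in(0,\frac12]$ with the following property. For every $\lambda\in(0,\lambda_0]$ and every measurable $Q:[0,1]\to\mathbb R$, the set*
$$N_u=\big\{v\in[0,1]:\ \lambda/4\le u-v\le\lambda,\ \ |\psi(Q(u)-Q(v),u-v)|\ge c\lambda^k\big\}$$
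*has length at least $c\lambda$ for a set of $u$ of measure at least $c$.*

*Proof.* Draw $v$ uniformly from $[0,\frac12]$ and $x,y$ uniformly from $[\lambda/4,\lambda/2]$, independently. Give the three points $v$, $v+x$ and $v+x+y$ the scores prescribed by $Q$. The residual of the outer pair minus those of the two inner pairs is $g(x)+g(y)-g(x+y)$. For small $\lambda_0$ its absolute value is at least $c\lambda^k$, because $(x+y)^k-x^k-y^k\ge c\lambda^k$.

So one of the three pairs has residual at least $c\lambda^k$ in absolute value with probability at least $\frac13$. Each pair has density at most $8/\lambda$ on the unit square. By (2), the set $\{(u,v):v\in N_u\}$ has area at least $\lambda/24$. Each of its sections has length at most $\lambda$, and the claim follows. □

The last lemma is a standard characteristic-function estimate.

**Lemma 3.** *Let $Y_1,\dots,Y_d$ be i.i.d. and put $\alpha=\mathbb E\min(1,|\sum_jY_j|)$. If $\alpha\le\frac14$, then $d\,\mathbb E\min(1,Y_1^2)\le28\alpha$.*

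*Proof.* Let $\varphi$ be the characteristic function of $Y_1$. On $[0,1]$ we have $|\varphi^d-1|\le2\alpha\le\frac12$. Thus $\varphi$ has a continuous logarithm vanishing at 0, and $d\log\varphi$ is the principal logarithm of $\varphi^d$. Hence $|1-\varphi|\le|\log\varphi|\le4\alpha/d$. Integrate $1-\operatorname{Re}\varphi$ over $[0,1]$ and use $1-\frac{\sin y}y\ge\frac17\min(1,y^2)$. □

### B.2 Fixed weights

**Proof of Theorem 1(a).** Absorb $w$ into $R$ and $\psi$. This preserves (2), (3), Lemma 2 and the bounds on $\partial_\Delta\psi$. The function $\psi$ remains Lipschitz in $x$ for bounded $\Delta$. Put
$$\delta=d^{-1/2},\qquad M=\lceil d^{3/4}\rceil,\qquad\kappa=\operatorname{avg}|\hat u_i-u_i|+1/M.$$
By Lemma 1, it suffices to show that $\mathrm{Rev}\le\delta$ implies $\kappa\ge c\delta$.

Cut $[0,1]$ into $M$ equal bins. Call a response *atypical* if it has more than $2\Lambda d/M$ neighbours in some bin. By Chernoff's bound, at most $d^{-2}K$ responses are atypical.

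*Step 1: almost all scores lie in a bounded range.* Let $\beta$ be a small constant. Let $B$ be the top $\lceil\beta K\rceil$ responses by score, let $t$ be the lowest score in $B$, and put
$$S=\{i:s_i>t+\max|g|+1\}\subset B.$$
By (1), the flows out of $S$ sum to zero. Each is at least $-C$, since its margin is positive. Each flow to a response outside $B$ is at least $c$. So the number $P$ of adjacent ordered pairs in $S\times B$ is at least $c_0d|S|$, with $c_0$ independent of $\beta$.

Every $j\in B$ has $\hat u_j\ge1-\Lambda\beta$. Hence at most $\kappa K/\beta$ members of $B$ have $u_j<1-2\Lambda\beta$. A typical response has at most $C\beta d$ neighbours above that utility. Therefore
$$c_0d|S|\le P\le C\beta d|S|+d^{-1}K+d\kappa K/\beta.$$
Fixing $\beta$ small gives $|S|\le C\kappa K$. The flows out of $S$ sum to zero and are bounded below, so their absolute values sum to at most $C\kappa Kd$. The same argument applies to the bottom scores, with a threshold $t'$ in place of $t$.

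Comparing the fit with the zero vector in (3) gives $\sum_{\rm edges}|\Delta_{ij}|\le CKd$. At least $cKd$ edges join the top and bottom $\lceil\beta K\rceil$ responses by utility. By Lemma 1 and $\mathrm{Rev}\le\delta$, the same holds for the top and bottom sets by score. Hence $t-t'\le C$.

Clip the scores at $t+\max|g|+1$ and $t'-\max|g|-1$, and shift them to get $\bar s_i\in[0,C]$. Define the defect
$$\tau_i=\Big|d^{-1}\sum_{j\sim i}\psi(\bar s_i-\bar s_j,x_{ij})\Big|.$$
At a clipped response, $\tau_i\le C$. At any other response, only edges to clipped responses have changed in (1). The bounds above give $\operatorname{avg}\tau_i\le C\kappa$.

*Step 2: scores vary within bins.* On each bin, let $Q$ be a median of the $\bar s_i$ in that bin, rounded down to a multiple of $1/M$. Then $Q$ belongs to a finite family. Put $e_i=\bar s_i-Q(u_i)$, $D=\operatorname{avg}|e_i|$ and
$$\Psi_i(y)=d^{-1}\sum_{j\sim i}\psi(y-Q(u_j),x_{ij}).$$
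The Lipschitz bound on $\psi$ gives
$$|\Psi_i(\bar s_i)|\le\tau_i+Cd^{-1}\sum_{j\sim i}|e_j|.\tag{4}$$
It follows that $\operatorname{avg}|\Psi_i(Q(u_i))|\le C(\kappa+D)$.

For fixed $Q$ and given $u_i$, the quantity $\sqrt d\,\Psi_i(Q(u_i))$ is a sum of $d$ i.i.d. terms $Y_j$. Lemma 2 with $\lambda=\lambda_0$ gives $d\,\mathbb E\min(1,Y_j^2)\ge c$ for a set of $u_i$ of measure at least $c$. Lemma 3 then gives $\mathbb E|\Psi_i(Q(u_i))|\ge c\delta$. Hence
$$c\delta\le\kappa+D.\tag{5}$$

*Step 3: this variation changes the ranking.* A median minimises absolute deviation. So, up to $1/M$ per response, the sum of $|e_i|$ over a bin is at most the sum of $|\bar s_i-y|$, for any $y$. We use two choices of $y$.

For a bin $I$ with midpoint $v_I$, let $y_I$ solve $\mathbb E\,\psi(y_I-Q(V),v_I-V)=0$. By (2), $|y_I|\le C$. For fixed $Q$ and given $u_i\in I$, the variable $\Psi_i(y_I)$ has mean $O(1/M)$ and variance $O(1/d)$. Also $|\bar s_i-y_I|\le C|\Psi_i(\bar s_i)-\Psi_i(y_I)|$. Sum over the bin and use (4). A typical $j$ has at most $2\Lambda d/M$ neighbours in $I$, and the atypical $j$ contribute at most $Cd^{-2}K$. We obtain
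$$\sum_{u_i\in I}|\bar s_i-y_I|\le C\sum_{u_i\in I}\tau_i+C(D+\delta)K/M.\tag{6}$$

Next write $\bar s_i=Q^*(\hat u_i)$ with $Q^*:[0,1]\to[0,C]$ non-decreasing, and fix $L\ge1$. By the weak Hardy–Littlewood maximal inequality, all $v$ outside a set of measure $C/L$ satisfy $|Q^*(v')-Q^*(v)|\le L|v'-v|$ for every $v'$. In a bin containing such a $v$,
$$|\bar s_i-Q^*(v)|\le L\big(|\hat u_i-u_i|+1/M\big).$$
At most $CM/L$ bins contain no such point, and for those we use (6). Altogether,
$$D\le CL\kappa+C(D+\delta)/L.$$
Take $L$ to be a large constant and combine this with (5). The result is $\kappa\ge c\delta$. □

**Proof of Theorem 1(b).** We first construct a population fit. Minimise $\mathbb E\,R(\phi(U)-\phi(V),U-V)$ over measurable $\phi$ with $|\phi|\le A$. A minimiser exists by convexity and weak compactness in $L^2$. Comparison with zero gives $\mathbb E|\phi(U)-\phi(V)|\le C$, with $C$ independent of $A$.

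For almost every $u$ with $\phi(u)>-A$, optimality gives $\mathbb E\,\psi(\phi(u)-\phi(V),u-V)\le0$. If $\phi$ is not constant, choose such a $u$ with $\phi(u)$ within 1 of $\operatorname{ess\,sup}\phi$. The integrand is at least $-C$. It is at least $c$ when $\phi(V)\le\operatorname{ess\,sup}\phi-\max|g|-2$. So $\phi(V)$ is within $C$ of the supremum with probability at least $c$. The same holds for the infimum, and hence $\phi$ has oscillation at most $C$.

For large $A$, a shift makes the constraint inactive. Then
$$\mathbb E\,\psi(\phi(u)-\phi(V),u-V)=0$$
almost everywhere. Redefine $\phi$ on a null set so that this holds for all $u$. The implicit function theorem gives $\phi'\ge c$.

Put $h_{ij}=\psi(\phi(u_i)-\phi(u_j),x_{ij})$ and $\xi_i=d^{-1}\sum_{j\sim i}h_{ij}$, so that $\mathbb E\,\xi_i^2\le C/d$. Shift $s$ so that $e_i=s_i-\phi(u_i)$ has median zero, and let $\chi_i$ be $e_i$ clipped to $[-1,1]$. Then
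$$cd\sum_i\chi_i^2\le\sum_{\rm edges}(\chi_i-\chi_j)^2\le C\sum_{\rm edges}(f_{ij}-h_{ij})(\chi_i-\chi_j)=-Cd\sum_i\xi_i\chi_i.$$
The first step uses the spectral gap and the zero median. The second uses the lower bound on $\partial_\Delta\psi$ on bounded sets, and the third uses (1). Cauchy–Schwarz now gives $\operatorname{avg}\chi_i^2\le C/d$.

A reversed pair has $c|x_{ij}|\le|e_i|+|e_j|$. Since $|x_{ij}|\le1$, it also has $|x_{ij}|\le C\max(|\chi_i|,|\chi_j|)$. Charging it to the endpoint with the larger $|\chi|$ gives $\mathrm{Rev}\le C\operatorname{avg}|\chi_i|+o(1)\le Cd^{-1/2}$. □

### B.3 Near-tie weights

**Proof of Theorem 2.** Put $e_i=s_i-au_i$. We have $|g(x)-ax|\le C|x|^k$ and
$$\exp(-C\sqrt{d|x|})\le w(x)\le\exp(-c\sqrt{d|x|}).$$
Compare the fit with the vector $au$ in (3). Since $e_i-e_j$ is the residual plus $g(x_{ij})-ax_{ij}$,
$$\sum_{\rm edges}w(x_{ij})\min\big(1,(e_i-e_j)^2\big)\le C\sum_{\rm edges}w(x_{ij})|x_{ij}|^{2k}\le CKd^{-2k}.\tag{7}$$
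The last step uses $\int_0^\infty\exp(-c\sqrt{dx})\,x^{2k}\,\mathrm dx=Cd^{-2k-1}$.

*Step 1: windows expand.* Let $n_0$ be a large constant. A *scale* is a number $n=d\lambda$ with $\lambda$ a power of $\frac12$ and $n_0\le n\le(\log d)^{3/2}$. Its *windows* are the intervals $[m\lambda/2,\,m\lambda/2+\lambda]\subset[0,1]$ with $m$ an integer. We identify a window $W$ with the responses in it, so $c\lambda K\le|W|\le C\lambda K$.

Condition on the utilities and fix $S\subset W$ with $|S|\le|W|/2$. In the uniform pairing, reveal the partners of $\lfloor d|S|/2\rfloor$ unmatched half-edges of $S$, one at a time. Each lands in $W\setminus S$ with conditional probability at least $|W\setminus S|/(2K)\ge c\lambda$. Chernoff's bound gives a constant $c_1\in(0,\frac12]$ such that
$$\Pr\big[\text{fewer than }2c_1n|S|\text{ edges join }S\text{ to }W\setminus S\big]\le\exp(-2c_1n|S|).$$
Put $\beta_n=\exp(-c_1n)$. There are at most $\exp((1+c_1n)m)$ subsets of size $m\ge\beta_n|W|$. Take $n_0>2/c_1$. By a union bound, with probability $1-o(1)$ every $S$ with $\beta_n|W|\le|S|\le|W|/2$ has at least $2c_1n|S|$ such edges. This holds at once for all windows and scales.

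The number of neighbours that a response has in $W$ is binomial, with mean at most $\Lambda n$. For a large constant $A$, at most $\exp(-n)|W|$ edges inside $W$ touch a response with more than $An$ such neighbours. Ignore those edges. The remaining graph on $W$ has degrees at most $An$, and each set $S$ above keeps at least $c_1n|S|$ boundary edges.

*Step 2: the error is nearly constant on windows.* We use Cheeger's argument. Let $\mu_W$ be a median of $e$ on $W$. Define $h_i$ by capping $\min(1,(e_i-\mu_W)_+)$ at its $\lceil\beta_n|W|\rceil$-th largest value on $W$. The cap changes at most $\beta_n|W|$ entries. For $t\ge0$, every non-empty set $\{h^2>t\}$ has size between $\beta_n|W|$ and $|W|/2$. Integrating over $t$, and summing over the retained edges in $W$, gives
$$c_1n\sum_ih_i^2\le\sum_{ij}|h_i^2-h_j^2|\le\Big(\sum_{ij}(h_i-h_j)^2\Big)^{1/2}\Big(2An\sum_ih_i^2\Big)^{1/2}.$$
Hence $\sum_ih_i^2\le C\sum_{ij}\min(1,(e_i-e_j)^2)$. Do the same for $(\mu_W-e_i)_+$.

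Let $B_n$ be the set of responses changed by a cap at scale $n$. Each response lies in at most two windows, so $|B_n|\le4\beta_nK$. An edge inside a window has weight at least $\exp(-C\sqrt n)$. By (7),
$$\sum_W\sum_{i\in W\setminus B_n}\min\big(1,(e_i-\mu_W)^2\big)\le KE_n,\qquad E_n=C\exp(C\sqrt n)\,d^{-2k}.\tag{8}$$
For $n_0$ large, consecutive windows $W,W'$ share at least $c\lambda K$ responses outside $B_n$. For one of these responses, both of its terms in (8) are at most $CE_n/\lambda$. Since $k\ge3$, $\lambda\ge1/d$ and $\sqrt n\le(\log d)^{3/4}$, for large $d$ we get
$$|\mu_W-\mu_{W'}|\le C\sqrt{E_n/\lambda}\le\lambda/d.\tag{9}$$

*Step 3: counting reversals.* For $i\notin B_n$, put $z_i=\max_{W\ni i}\min(1,|e_i-\mu_W|)$. Two responses at distance $x$ lie in windows $W,W'$ at most $Cx/\lambda$ steps apart, since they share a window when $x\le\lambda/2$. If they are reversed, (9) gives
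$$ax\le|e_i-e_j|\le|e_i-\mu_W|+|e_j-\mu_{W'}|+Cx/d.$$
So a reversed pair outside $B_n$ has $x\le C\max(z_i,z_j)$. By (8), the reversed pairs outside $B_n$ with $x>\theta$ make up a fraction at most
$$\frac CK\sum_{i\notin B_n}z_i\mathbf 1\{Cz_i>\theta\}+o(1)\le CE_n/\theta+o(1).$$

Assign each reversed pair to the smallest scale at which both its responses avoid $B_n$. Except at the first scale, a pair assigned to $n$ has a response in $B_{n/2}$. The pairs assigned to $n$ with $x\le\theta$ therefore make up a fraction at most $C\theta\exp(-c_1n/2)+o(1)$. This also holds at the first scale, where $n<2n_0$.

Choose $\theta=d^{-k}\exp(c_1n/4)$. An unassigned pair meets $B_n$ at the largest scale, where $\beta_n\le d^{-k}$. Hence
$$\mathrm{Rev}\le Cd^{-k}+Cd^{-k}\sum_n\exp\big(C\sqrt n-c_1n/4\big)+o(1)\le Cd^{-k}.\qquad\square$$

### B.4 Optimality

**Proof of Theorem 3.** Fix a small constant $\gamma$ and suppose that $\mathrm{Rev}\le\gamma d^{-k}$. We derive a contradiction on an event of probability at least $0.9-o(1)$, which proves the theorem. No constant $c$ or $C$ below depends on $\gamma$ or $w$. By Lemma 1,
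$$\operatorname{avg}|\hat u_i-u_i|\le\kappa:=C\gamma d^{-k}.$$

The function $w$ is even and non-increasing in $|x|$. Put $\eta=1/(8\Lambda d)$. An edge is *short* if $|x_{ij}|\le\eta$ and *long* otherwise. An edge of either kind is *isolated* if no other short edge touches it. Given $u_i$ and $u_j$, the edge $ij$ is isolated with probability at least $\frac12$. Define
$$\bar w(x)=\min(w(x),w(\eta)),\qquad m_1=\int_0^1x\,\bar w(x)\,\mathrm dx,\qquad m_2=\int_0^1x^2\,\bar w(x)\,\mathrm dx.$$

*Step 1: a bound on the margins.* A *cluster* is a component of the short edges. Let $n_i$ be the size of the cluster of $i$. Given $u_i$ and $u_j$, explore their clusters by testing whether each unreached neighbour is within $\eta$ of a reached response. Earlier failed tests exclude mass at most $2\Lambda\eta d=\frac14$ for that neighbour. Each test therefore succeeds with conditional probability at most $1/(3d)$. Comparison with a subcritical branching process gives
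$$\mathbb E[(n_i+n_j)^2\mid u_i,u_j]\le C.\tag{10}$$

By (1), $f$ is a circulation. Subtract flow around directed cycles of short edges until none is left, and call the result $f'$. No sign is reversed, and $f'=f$ on long edges and on isolated edges. On the short edges of a cluster, $f'$ is acyclic. It splits into simple paths whose total strength is at most the sum of $|f|$ over the ends of long edges in that cluster. Hence
$$\sum_{\rm short}|f'_{ij}|\le\sum_{\rm long}(n_i+n_j)|f_{ij}|.$$
Put $r_{ij}=\Delta_{ij}-g(x_{ij})$. A circulation is orthogonal to the margins, so (2) gives
$$\sum_{\rm edges}|f'_{ij}r_{ij}|=-\sum_{\rm edges}f'_{ij}\,g(x_{ij})\le\sum_{\rm long}|f_{ij}|L_{ij},\qquad L_{ij}=C(n_i+n_j)|x_{ij}|.$$
On a long edge, $|f|L\le\frac12|fr|+C\bar wL^2$, as one sees by separating the cases $|r|\ge2L$ and $|r|<2L$. Thus $\sum|f'r|\le C\sum\bar wL^2$.

On any edge, $|x\Delta|\le Cx^2+\min(r^2,|r|)$. Combining these bounds with (2), (10) and Markov's inequality gives, with probability at least $0.9$,
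$$\sum_{\rm isolated}\bar w(x_{ij})\,|x_{ij}|\,|\Delta_{ij}|\le CKd\,m_2.\tag{11}$$

*Step 2: a bound on the range of scores.* Give each isolated edge the capacity $|x|\bar w(x)$, and give other edges capacity zero. Let $q\in(0,1)$ and $z=\min(q,1-q)$. The cut around $\{i:u_i>q\}$ has expected capacity at least
$$cKd\int_0^{1/2}\min(x,z)\,x\,\bar w(x)\,\mathrm dx\ \ge\ cKd\,\max\big(zm_2,\ \min(z,\eta)\,m_1\big).\tag{12}$$
The inequality holds because $\bar w$ is non-increasing and is constant on $[0,\eta]$. By averaging, the actual capacities obey the same bound for all $q$ on a grid of mesh $d^{-3/2}$ with $z\ge cd^{-1.2}$.

Given $u_i$, the sum $Z_i=\sum_{j\sim i}|x_{ij}|\bar w(x_{ij})$ has independent non-negative terms. Each term is at most $Cdm_1$, and so is the mean of the sum. Hence $\operatorname{avg}Z_i^{15}\le C(dm_1)^{15}$. By Hölder's inequality, the edges at any $CKd^{-3/2}$ responses have total capacity at most $CKdm_1\cdot d^{-1.4}$.

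For a level $t$, let $S_t=\{i:s_i>t\}$ and $z(t)=\min(|S_t|,K-|S_t|)/K$. Suppose $z(t)\ge d^{-1.2}$. By Lemma 1, $S_t$ differs in at most $CKd^{-3/2}$ responses from a grid set $\{u_i>q\}$ with $\min(q,1-q)\ge cz(t)$. Their capacity is negligible against the second term in (12). So the cut around $S_t$ has capacity at least $cKd\,z(t)m_2$. The integral of its capacity over all $t$ is the left side of (11). Therefore
$$\int z(t)\,\mathbf 1\{z(t)\ge d^{-1.2}\}\,\mathrm dt\le C.$$

Clip the highest and the lowest $\lceil d^{-1.2}K\rceil$ scores to the nearest remaining score. The clipped score of $i$ is $Q^*(\hat u_i)$, where $Q^*$ is the non-decreasing step function that lists the clipped scores by rank. Shift $s$ so that $Q^*(0)=0$. The last display gives
$$Q^*(1)\le Cd^{1.2},\qquad Q^*(1-z)-Q^*(z)\le C/z\quad(0<z<\tfrac12).\tag{13}$$

*Step 3: most scores are close to a function of utility.* Obtain $Q$ from $Q^*$ by rounding both the argument and the value down to multiples of $\kappa$. By (13), $Q$ belongs to a finite family. Put $e_i=s_i-Q(u_i)$.

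Fix $z\in[d^{-1.2},\frac14]$ and let $h=\kappa/z$, so that $\kappa\le h\le z$. All but $CzK$ responses are unclipped, lie in $[2z,1-2z]$ and satisfy $|\hat u_i-u_i|\le h$. For these responses,
$$|e_i|\le\kappa+Q^*(u_i+h)-Q^*(u_i-h).$$
A point lies in at most $ChK$ of the intervals $[u_i-h,u_i+h]$. By (13), the right sides sum to at most $CK\kappa/z^2$. So at most $CzK$ responses have $|e_i|>C\kappa/z^3$.

Discard the responses with $|e_i|>C\kappa d^{3.6}$. There are at most $Cd^{-1.2}K$ of them, and they have at most $Cd^{-0.2}K$ neighbours. Since $0.32<\frac13$, integrating the tail bound gives
$$\frac1K\sum_{i\text{ kept}}|d^ke_i|^{0.32}\le C\gamma^{0.32}.$$
Define
$$\Gamma_i=d^k\sum_{j\sim i}\frac{|e_i|+|e_j|}{(1+d|x_{ij}|)^{7/2}},\qquad A_i=\sum_{j\sim i}(1+d|x_{ij}|)^{-1.05}.$$
Given $u_i$, the terms of $A_i$ are independent and at most 1. Their means sum to at most $C$, because $1.05>1$. Thus $\operatorname{avg}A_i^{16}\le C$.

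Sum $\Gamma_i^{0.3}$ over the kept responses that have no discarded neighbour. Subadditivity of $y\mapsto y^{0.3}$ bounds this sum by $2\sum_{i\text{ kept}}|d^ke_i|^{0.3}A_i$. By Hölder's inequality with exponents $16/15$ and $16$, this is at most $CK\gamma^{0.3}$. Consequently
$$\operatorname{avg}\min(1,\Gamma_i)\le C\big(\gamma^{0.3}+d^{-0.2}\big).\tag{14}$$

*Step 4: stationarity forbids (14).* Choose $\lambda\in[\eta,\lambda_0]$ at which $w(\lambda)\lambda^{k+1/2}$ is at least half its supremum on that interval. Multiplying $w$ by a constant does not change the fit, so we may assume
$$w(\lambda)\lambda^k=(d\lambda)^{-1/2}.$$
The choice of $\lambda$, with monotonicity for $x>\lambda_0$, gives
$$w(x)\le Cd^k(dx)^{-k-1/2}\le Cd^k(1+dx)^{-7/2}\qquad(\eta\le x\le1).$$
Put $Y(u,v)=w(u-v)\,\psi(Q(u)-Q(v),u-v)$, and let $H_i$ be the sum of $Y(u_i,u_j)$ over the long edges at $i$. Then $H_i$ differs from the total flow on those edges by at most $C\Gamma_i$. Take $N_u$ from Lemma 2 for this $Q$ and $\lambda$. We consider two types of response.

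*Type A: $i$ has no short edge.* By (1), $|H_i|\le C\Gamma_i$.

*Type B: $i$ has exactly one short edge $ij$, and $u_j\in N_{u_i}$.* This forces $\eta\le\lambda\le4\eta$. So $w(\lambda)\lambda^k\ge c$ and $w(\lambda)\le Cd^k$. Also $w(x_{ij})\ge w(\lambda)$. Hence, for a constant $c_2\in(0,1]$,
$$|f_{ij}|\ge w(\lambda)\big(c\lambda^k-C|e_i|-C|e_j|\big)\ge c_2-C\Gamma_i.$$
By (1), $|f_{ij}|\le|H_i|+C\Gamma_i$. Thus $c_2-|H_i|\le C\Gamma_i$.

Let $X_i=\min(1,|H_i|)$ for type A, $X_i=(c_2-|H_i|)_+$ for type B, and $X_i=0$ otherwise. In every case $X_i\le C\min(1,\Gamma_i)$. For fixed $Q$, the variable $X_i\in[0,1]$ depends only on the utilities of $i$ and its neighbours. We show that $\mathbb EX_i\ge c$ for every $Q$.

Condition on $u_i=u$, where $N_u$ has length at least $c\lambda$. Let $V_1,\dots,V_d$ be independent draws from $\rho$ conditioned on $|u-V_j|>\eta$. Put $Y_j=Y(u,V_j)$ and $\alpha=\mathbb E\min(1,|\sum_jY_j|)$. Type A has probability at least $\frac34$, so $\mathbb E[X_i\mid u]\ge\frac34\alpha$. We may therefore assume that $\alpha$ is below a small constant.

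Lemma 3 now gives $d\,\mathbb E\min(1,Y_1^2)\le28\alpha$. On $N_u$ we have $\min(1,Y^2)\ge c/(d\lambda)$. The part of $N_u$ farther than $\eta$ from $u$ thus has length at most $C\alpha\lambda$. The remaining part has length at least $c\lambda\ge c/d$, so type B has probability at least $c$.

Given type B, $H_i$ is distributed as $Y_1+\dots+Y_{d-1}$. Hence
$$\mathbb E\big[\min(1,|H_i|)\mid u,\text{ type B}\big]\le\alpha+\sqrt{28\alpha/d}\le c_2/2.$$
Again $\mathbb E[X_i\mid u]\ge c$. By Lemma 2, the values of $u$ considered have probability at least $c$, so $\mathbb EX_i\ge c$.

Since $Q$ comes from a finite family, $\operatorname{avg}X_i\ge c$. With (14) this gives $c\le C(\gamma^{0.3}+d^{-0.2})$, which is false for small $\gamma$ and large $d$. □
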